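\documentclass[10pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CI}{\mathsf{CI}}
\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\RCI}{\overline{\mathsf{CI}}}
\newcommand{\tK}{\widetilde{\mathcal{K}}}
\newcommand{\oK}{\overline{\mathcal{K}}}

\title{\textsc{Why Do Confidence Sets Shrink under Permutation-Equivalence?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
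\maketitle

\begin{abstract}
We consider a learner who samples several discrete distributions that coincide up to
unknown permutations of the alphabet. Maillard and Talebi refine the individual
confidence sets of these distributions and bound the output in two theorems, one inside
the support and one outside. We replace their two-part analysis by a single bound with a
short proof, which needs no assumption on the masses. Their theorem outside the support
follows verbatim by setting a mass to zero. Inside the support we obtain their radius
under their gap condition. The inclusion they print also prescribes a center, and in that
form it is false, already for two distributions and Hoeffding intervals. We prove it
verbatim under the monotonicity property that their proof invokes, and also without that
property after a small change in how samples are pooled.
\end{abstract}

\section{Introduction}

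When several unknown distributions $(p_k)_{k\in\cK}$ are relabelings of one distribution
$q$, observations from any of them carry information about all the others. To use this
information, a learner must first decide which letters correspond. Maillard and Talebi
\cite{MT} do so by comparing confidence sets. Two letters are possible partners when their
sets overlap, and samples are pooled when the partner is unique. Their main result,
Theorems 1 and 2 of \cite{MT}, bounds the refined sets for all sample sizes
$(n_k)_{k\in\cK}$ in terms of the gaps between the masses of $q$.

Their proof has two parts. Inside the support, it assumes distinct masses and identifies
the partner of a letter. Outside the support the partner need not be identifiable, so a
second argument is given, with its own separation threshold, its own case distinction and a
chain of inclusions over all distributions.

The simplification made here is to identify the \emph{mass} of the partner instead of the
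partner. Under the gap condition, the list of possible partners is exactly a level set of
the other distribution. It follows that every point of the refined set lies in the ordinary
confidence set of one large sample with the correct mean. This holds at every mass, zero or
not and repeated or not, so the second argument and the assumption of distinct masses both
disappear.

One qualification is necessary. Theorem 1 of \cite{MT} cannot be proved in its printed
generality, because it is false (Proposition~\ref{prop:false}). Its proof takes the
confidence set of a larger sample to be contained in that of a smaller one, whereas new
observations also move the center. The bound on the \emph{size} of the refined sets is
unaffected, and we prove it with no loss in the constants.

\paragraph{Related work: Overlap tests and nested sets.}
We know of no proof of these results other than the one in \cite{MT}.
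Permutation-equivalence was used earlier in reinforcement learning \cite{ATBM}, where
empirical distributions are sorted and then averaged. Three ingredients below are borrowed.
That two valid, overlapping confidence sets have nearby means, which is inequality
\eqref{eq:overlap}, is the starting point of the proof in \cite{MT}. It also underlies the
class membership rule for collaborative mean estimation in \cite[Lemma 2]{ABMT}, the closest
analogue of our Lemma~\ref{lem:lists}. The counting argument that justifies pruning is the
usual one for Hall sets in constraint programming \cite{vH}. Finally, intersecting
successive confidence sets to make them nested is an idea of Darling and Robbins; see
\cite{HRMS}. Our proofs do not rely on any result from these papers.

\paragraph{Outline and contribution.}
Sections~\ref{sec:setup} and~\ref{sec:algo} recall the model and the algorithm.
Section~\ref{sec:benefit} states the single bound (Theorem~\ref{thm:main}) and its
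consequences outside and inside the support (Corollaries~\ref{cor:out} and~\ref{cor:in}).
Their complete proof is Appendix~\ref{app:main}. The remaining results concern only the
error in the printed statement: Proposition~\ref{prop:false} exhibits it, and
Theorem~\ref{thm:nested} removes it by changing the pooling rule. They are proved in
Appendix~\ref{app:center}.

\section{Setup and Notations: Samples and Surrogates}\label{sec:setup}

Let $\cX$ be a finite alphabet and $\cK$ a set of $K$ indices.

\begin{definition}[Permutation-equivalence \cite{MT}]
Distributions $(p_k)_{k\in\cK}$ on $\cX$ are \emph{equivalent} if $p_k=q\circ\sigma_k$ for
one distribution $q$ and some permutations $\sigma_k$ of $\cX$. We call the values of $q$,
including $0$ if it occurs, the \emph{masses}.
\end{definition}

\paragraph{Samples and confidence sets.}
For each $k$ the learner observes $n_k\ge1$ i.i.d.\ draws $X_{k,i}$ from $p_k$. Discarding a
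null event, all of them lie in the support of $p_k$. The sample
$\cS_{k,x}=(\mathbb{I}\{X_{k,i}=x\})_{i\le n_k}$ is Bernoulli with parameter $p_k(x)$. We
write $\hat p(\cS)$ for the mean of a sample $\cS$, and a union of samples means their
concatenation. For $\cA\subseteq\cK$, put $n_\cA=\sum_{j\in\cA}n_j$ and
$\overline n_\cA=\max_{j\in\cA}n_j$.

A procedure $\CI$ maps samples to subsets of $[0,1]$. Applied to i.i.d.\ draws from a
distribution on $\cX$, it covers the probabilities of all letters simultaneously with
probability at least $1-\delta$. The level $\delta$ is fixed and omitted from the notation.
The initial sets are $c^k_x=\CI(\cS_{k,x})$, and the event
\[
\Omega=\{p_k(x)\in c^k_x\text{ for all }k\in\cK,\ x\in\cX\}
\]
has probability at least $1-K\delta$.

\begin{definition}[Surrogate \cite{MT}]\label{def:sur}
A deterministic function $B\ge0$ defines a \emph{surrogate} for $\CI$ if every sample $\cS$
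from a Bernoulli law with parameter $\theta$ satisfies
\begin{equation}\label{eq:sur}
\CI(\cS)\subseteq\SCI(\cS):=\{\lambda\in[0,1]:|\lambda-\hat p(\cS)|\le B(\theta,|\cS|)\}.
\end{equation}
\end{definition}

We fix a surrogate. As in the proof in \cite{MT}, $B(\theta,n)$ is non-increasing in $n$.

\section{Refining Confidence Sets by Matching Letters}\label{sec:algo}

This section restates Algorithms 1 and 2 of \cite{MT}.

\paragraph{Lists of possible partners.}
For $j\ne k$ and $x\in\cX$, start from the list
$I_{k,x,j}=\{y\in\cX:c^k_x\cap c^j_y\ne\emptyset\}$. A \emph{pruning step} for the pair
$(k,j)$ finds sets $Z,J\subseteq\cX$ with $|Z|=|J|$ and $I_{k,z,j}=J$ for all $z\in Z$. It
then deletes the elements of $J$ from every list $I_{k,z,j}$ with $z\notin Z$. Algorithm 1
of \cite{MT} performs such steps with $|Z|$ at most a parameter $L$. Our results hold after
any sequence of pruning steps, including the empty one.

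\paragraph{Refined sets.}
Let $\cK_{k,x}=\{k\}\cup\{j\ne k:|I_{k,x,j}|=1\}$. Put $x_k=x$, and for the other
$j\in\cK_{k,x}$ let $x_j$ be the element of $I_{k,x,j}$. For $\cA\subseteq\cK_{k,x}$ write
$\cS_\cA=\bigcup_{j\in\cA}\cS_{j,x_j}$. The algorithm returns
\begin{equation}\label{eq:algo}
\RCI_{k,x}=\CI(\cS_{\cK_{k,x}})\ \cap
\bigcap_{j\notin\cK_{k,x}}\ \bigcup_{y\in I_{k,x,j}}c^j_y .
\end{equation}

\paragraph{Numerical illustration: $K=2$.}
Let $\cX=\{a,b\}$, $p_1=p_2=(0.6,0.4)$ and $n_1=n_2=200$. Use Hoeffding intervals with
$\delta=4e^{-4}$, so that $\CI=\SCI$ and
$B(\theta,n)=\sqrt{\log(4/\delta)/(2n)}=\sqrt{2/n}$. If $a$ is observed $120$ times in the
first sample and $136$ times in the second, then
\[
c^1_a=[0.5,0.7],\qquad c^1_b=[0.3,0.5],\qquad c^2_a=[0.58,0.78],\qquad c^2_b=[0.22,0.42].
\]
Thus $\Omega$ holds and every letter is matched only with itself. The set $\RCI_{1,a}$ is
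the interval with center $0.64$ and radius $0.1/\sqrt2>0.07$. It is shorter than $c^1_a$,
but it contains $0.71\notin c^1_a$.

\section{The Statistical Benefit from a Single Bound}\label{sec:benefit}

Fix $k\in\cK$ and $x\in\cX$, and let $\mu=p_k(x)$. By equivalence, the level sets
\[
E_j=\{y\in\cX:p_j(y)=\mu\},\qquad j\in\cK,
\]
have a common cardinality $m\ge1$. A \emph{$\mu$-sample} is a union of samples $\cS_{j,y}$
with $y\in E_j$ and distinct indices $j$. Define the deterministic quantities
\[
\cG=\{k\}\cup\big\{j\ne k:\ |\mu-\theta|>2B(\mu,n_k)+2B(\theta,n_j)
\text{ for every mass }\theta\ne\mu\big\},
\qquad
N=\begin{cases}n_\cG&\text{if }m=1,\\ \overline n_\cG&\text{if }m>1.\end{cases}
\]

\begin{theorem}[Concentration benefit at any mass]\label{thm:main}
On $\Omega$, for each $\lambda\in\RCI_{k,x}$ there is a $\mu$-sample $\cS$ such that
\[
|\lambda-\hat p(\cS)|\le B(\mu,N).
\]
If $m=1$, then $\cG\subseteq\cK_{k,x}$ and one can take $\cS=\cS_{\cK_{k,x}}$. If $m>1$,
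then $\cK_{k,x}=\{k\}$.
\end{theorem}

\paragraph{The two statements of Maillard and Talebi.}
Let $q_{\min}$ be the smallest positive mass. The index sets used in \cite{MT}
are\footnote{The statement of Theorem 1 in \cite{MT} has $p_j(z)$ in place of $p_k(z)$
inside the absolute value. We follow the definition in its proof. The two readings agree in
our counterexample, where all the distributions are equal.}
\begin{align*}
\tK_{k,x}&=\{k\}\cup\big\{j\ne k:\ |\mu-p_k(z)|>2B(\mu,n_k)+2B(p_k(z),n_j)
\text{ for all }z\ne x\big\},\\
\oK_k&=\{k\}\cup\big\{j\ne k:\ q_{\min}>2B(0,n_k)+2B(\theta,n_j)
\text{ for every mass }\theta>0\big\}.
\end{align*}
Assuming that the positive masses are distinct, Theorems 1 and 2 of \cite{MT} assert
respectively that, on $\Omega$,
\begin{align}
\RCI_{k,x}&\subseteq\SCI(\cS_{\tK_{k,x}})&&\text{when }\mu>0,\tag{A}\label{eq:A}\\
\RCI_{k,x}&\subseteq
\begin{cases}
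[0,B(0,n_{\oK_k})]&\text{if }m=1\\
[0,B(0,\overline n_{\oK_k})]&\text{if }m>1
\end{cases}
&&\text{when }\mu=0.\tag{B}\label{eq:B}
\end{align}
In \eqref{eq:B}, $m$ is the number of letters outside the support. Step 1 of their proof
also invokes a property that is not among their stated hypotheses:
\begin{equation}
\cS\subseteq\cS'\quad\Longrightarrow\quad\CI(\cS')\subseteq\CI(\cS).\tag{M}\label{eq:M}
\end{equation}
The next two corollaries hold for every $q$.

\begin{corollary}[Outside the support]\label{cor:out}
On $\Omega$, statement \eqref{eq:B} holds.
\end{corollary}

\begin{corollary}[Inside the support]\label{cor:in}
On $\Omega$, if $\mu>0$, then $\tK_{k,x}\subseteq\cK_{k,x}$ and
\begin{equation}\label{eq:recentered}
\RCI_{k,x}\subseteq\big\{\lambda\in[0,1]:
|\lambda-\hat p(\cS_{\cK_{k,x}})|\le B(\mu,n_{\tK_{k,x}})\big\}.
\end{equation}
Statement \eqref{eq:A} itself holds if $\CI$ satisfies \eqref{eq:M}, or if
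$\tK_{k,x}=\cK_{k,x}$.
\end{corollary}

The intervals in \eqref{eq:A} and \eqref{eq:recentered} have the same radius. The one in
\eqref{eq:recentered} is centered at the mean of the sample that the algorithm actually
pools.

\begin{remark}[Rates]
Suppose $B(\theta,n)=O(\sqrt{\theta/n}+1/n)$. Then $\cG=\cK$ once $\min_jn_j$ is large
enough. On $\Omega$, the diameter of $\RCI_{k,x}$ is then $O((\sum_jn_j)^{-1/2})$ at a
positive mass that occurs once, and $O(1/\max_jn_j)$ outside the support. These are the
rates announced in \cite{MT}.
\end{remark}

\begin{remark}[Conditional surrogates]
For Bernstein sets, the argument in \cite{MT} gives \eqref{eq:sur} only when
$\theta\in\CI(\cS)$, which is weaker than Definition~\ref{def:sur}. Each of our bounds uses
\eqref{eq:sur} only for the initial samples and for at most one pooled sample. For such
surrogates, the bound therefore holds on $\Omega$ whenever the confidence set of that pooled
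sample contains $\mu$.
\end{remark}

\paragraph{Impact of the center.}
The proviso at the end of Corollary~\ref{cor:in} cannot be dropped.

\begin{proposition}[Failure of the printed inclusion]\label{prop:false}
For Hoeffding intervals and distinct masses, \eqref{eq:A} can fail on a subset of $\Omega$
of positive probability, with $K=|\cX|=2$. If $K$ is unrestricted, it can still fail after
the radius on its right-hand side is multiplied by any fixed constant.
\end{proposition}

\paragraph{Nested pooling.}
A small change to the algorithm makes \eqref{eq:A} true without \eqref{eq:M}. List $\cK$
with $k$ first and the other indices by decreasing sample size, breaking ties in a fixed
way. Let $\cP_i$ consist of the first $i$ indices, and set
\begin{equation}\label{eq:nested}
\RCI^{\,*}_{k,x}=\bigcap_{1\le i\le K:\ \cP_i\subseteq\cK_{k,x}}\CI(\cS_{\cP_i})\ \cap
\bigcap_{j\notin\cK_{k,x}}\ \bigcup_{y\in I_{k,x,j}}c^j_y .
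\end{equation}
This uses no unknown quantity and at most $K$ further calls to $\CI$.

\begin{theorem}[The printed inclusions, for nested pooling]\label{thm:nested}
On $\Omega$, both \eqref{eq:A} and \eqref{eq:B} hold with $\RCI^{\,*}_{k,x}$ in place of
$\RCI_{k,x}$. Moreover, if the $K$ samples are independent, then for each $k$,
\[
\mathbb{P}\big(p_k(x)\in\RCI^{\,*}_{k,x}\text{ for all }x\in\cX\big)\ge1-(2K-1)\delta.
\]
\end{theorem}

\section{Conclusion}

The effective sample size in Theorem~\ref{thm:main} is governed by the multiplicity of a
mass. It is a sum of sample sizes when the mass occurs once, and a maximum when it is
repeated. The mass zero is special only in that its samples have mean zero. This gives both
size bounds of \cite{MT} from one argument, for the original algorithm and for arbitrary
$q$. The center printed in their Theorem 1 is not valid in general, and nested pooling
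restores it.

\appendix

\section{The Single Bound and Its Corollaries: Proofs}\label{app:main}

Throughout this section we work on $\Omega$.

\begin{lemma}[Lists are level sets]\label{lem:lists}
For every $j\ne k$ we have $E_j\subseteq I_{k,x,j}$, with equality if $j\in\cG$.
\end{lemma}

\begin{proof}
Given $y\in E_j$, choose a permutation $\pi$ with $p_j\circ\pi=p_k$ and $\pi(x)=y$.
Initially $\pi(z)\in I_{k,z,j}$ for all $z$, since $c^k_z$ and $c^j_{\pi(z)}$ both contain
$p_k(z)$. A pruning step preserves this: $\pi(Z)\subseteq J$ and $|Z|=|J|$ give $J=\pi(Z)$,
so $\pi(z)\notin J$ for $z\notin Z$. Hence $y\in I_{k,x,j}$.

Conversely, let $y\in I_{k,x,j}$ and $\theta=p_j(y)$. The sets $c^k_x\ni\mu$ and
$c^j_y\ni\theta$ meet, so by \eqref{eq:sur},
\begin{equation}\label{eq:overlap}
|\mu-\theta|\le\operatorname{diam}c^k_x+\operatorname{diam}c^j_y
\le2B(\mu,n_k)+2B(\theta,n_j).
\end{equation}
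For $j\in\cG$ this forces $\theta=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sur} and the monotonicity of $B$, it suffices to find a $\mu$-sample $\cS$ with
$|\cS|\ge N$ and $\lambda\in\CI(\cS)$. We read it off from \eqref{eq:algo}.

If $m=1$, the lemma shows that $\cG\subseteq\cK_{k,x}$ and that $x_j\in E_j$ for all
$j\in\cK_{k,x}$. Take $\cS=\cS_{\cK_{k,x}}$.

If $m>1$, the lemma shows that $\cK_{k,x}=\{k\}$. Choose $j\in\cG$ with $n_j=N$. If $j=k$,
take $\cS=\cS_{k,x}$. Otherwise $\lambda\in c^j_y$ for some $y\in I_{k,x,j}=E_j$, and we
take $\cS=\cS_{j,y}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:out}]
A $0$-sample has mean $0$, so Theorem~\ref{thm:main} gives $\RCI_{k,x}\subseteq[0,B(0,N)]$.
Every nonzero mass is at least $q_{\min}$, so $\oK_k\subseteq\cG$, and the monotonicity of
$B$ gives \eqref{eq:B}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:in}]
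If $m=1$, the values $p_k(z)$ with $z\ne x$ are exactly the masses other than $\mu$. Thus
$\tK_{k,x}=\cG$, and the first assertion is Theorem~\ref{thm:main}. If $m>1$, one of the
gaps defining $\tK_{k,x}$ is zero. Thus $\tK_{k,x}=\{k\}=\cK_{k,x}$, and
\eqref{eq:recentered} follows from \eqref{eq:sur}. Under either additional hypothesis,
\[
\RCI_{k,x}\subseteq\CI(\cS_{\cK_{k,x}})\subseteq\CI(\cS_{\tK_{k,x}})
\subseteq\SCI(\cS_{\tK_{k,x}}).\qedhere
\]
\end{proof}

\section{The Role of the Center: Proofs}\label{app:center}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
We extend the illustration of Section~\ref{sec:algo}, keeping $B(\theta,n)=\sqrt{2/n}$. For
an integer $t\ge1$, take $K=t^2+1$ copies of the distribution $(0.6,0.4)$ on $\{a,b\}$, with
$n_1=200t^2$ and $n_j=200$ for $j>1$. With independent samples, the event that $a$ has
frequency $0.6$ in the first sample and $0.68$ in each of the others has positive
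probability. It is contained in $\Omega$.

On this event $c^1_a$ has center $0.6$ and radius $0.1/t$. For $j>1$ it meets
$c^j_a=[0.58,0.78]$ and misses $c^j_b=[0.22,0.42]$, so $I_{1,a,j}=\{a\}$. By
Lemma~\ref{lem:lists}, pruning leaves these lists unchanged. All $400t^2$ observations are
therefore pooled, and $\RCI_{1,a}$ has center $0.64$ and radius $0.1/(t\sqrt2)$.

On the other hand, the gap $0.2$ between the masses does not exceed $0.2/t+0.2$. Hence
$\tK_{1,a}=\{1\}$, and \eqref{eq:A} claims that $\RCI_{1,a}\subseteq c^1_a$. For $t=1$ the
point $0.71$ refutes this. If the radius of $c^1_a$ is multiplied by $C$, the point $0.64$
refutes it as soon as $t>2.5\,C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
\textbf{Step 1: The inclusions.} If $m>1$, then $\cK_{k,x}=\{k\}=\tK_{k,x}$, so
$\RCI^{\,*}_{k,x}=\RCI_{k,x}$ and Corollaries~\ref{cor:out} and~\ref{cor:in} apply.

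Let $m=1$. Since $B$ is non-increasing in $n$, if $j\in\cG\setminus\{k\}$ and
$n_{j'}\ge n_j$, then $j'\in\cG$. Hence $\cG$ is one of the sets $\cP_i$. By
Theorem~\ref{thm:main} it is contained in $\cK_{k,x}$, and by Lemma~\ref{lem:lists},
$\cS_\cG$ is a $\mu$-sample. Therefore
\[
\RCI^{\,*}_{k,x}\subseteq\CI(\cS_\cG)\subseteq\SCI(\cS_\cG).
\]
For $\mu>0$ this is \eqref{eq:A}, because $\cG=\tK_{k,x}$. For $\mu=0$ it implies
\eqref{eq:B}, because $\hat p(\cS_\cG)=0$ and $\oK_k\subseteq\cG$.

\textbf{Step 2: Coverage.} Fix permutations $\pi_j$ with $p_j\circ\pi_j=p_k$, taking $\pi_k$
to be the identity. The sets $\cP_i$ are deterministic and do not depend on $x$. For each
$i$, the relabeled observations $\pi_j^{-1}(X_{j,s})$, with $j\in\cP_i$ and $s\le n_j$, are
i.i.d.\ from $p_k$. So with probability at least $1-\delta$,
\[
p_k(x)\in\CI\Big(\bigcup_{j\in\cP_i}\cS_{j,\pi_j(x)}\Big)\qquad\text{for all }x\in\cX.
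\]
For $i=1$ this event contains $\Omega$. Thus $\Omega$ and all $K$ of these events hold
together with probability at least $1-(2K-1)\delta$. When they do, Lemma~\ref{lem:lists}
gives $\pi_j(x)\in I_{k,x,j}$ for all $x$ and all $j\ne k$. In particular $x_j=\pi_j(x)$ for
$j\in\cK_{k,x}$, so each pooled set in \eqref{eq:nested} contains $p_k(x)$. Each union in
\eqref{eq:nested} includes $c^j_{\pi_j(x)}$, which also contains $p_k(x)$.
\end{proof}

\end{document}
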